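\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}
\title{\bf Leader-following consensus on a time scale that is not known in advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study leader-following consensus of Lipschitz agents when a deterministic scalar gain may use only the past of the time scale. The coupling matrix is symmetric and positive definite, with condition number $\kappa$. As $\kappa\to\infty$, the largest Lipschitz constant that can be tolerated on all time scales with graininess at most $\mu^*$ is $(5.869\ldots+o(1))/(\kappa\mu^*)$, while constant gains give $(2+o(1))/(\kappa\mu^*)$. Suppose in addition that no gap is shorter than $\mu^*/q$, that neighbouring eigenvalues have bounded ratios, and that $\ln\kappa/\ln q$ tends to a non-integer $s>0$. Then the sharp constant is multiplied by $(4.591\ldots)^{\lfloor s\rfloor}$. Both numbers are expressed through the Lambert function.
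\end{abstract}

\section{Introduction}
Our goal is to find how strong a nonlinearity a leader-following system can withstand if its gain cannot see the future of the time scale. The question comes from the paper of Ostaszewska, Schmeidel and Zdanowicz \cite{OSZ}. They allow the graininess $\mu$ to approach zero, and assume that at right-scattered points the gain $\gamma$ satisfies $0<\delta\le\mu(t)\gamma(t)\lambda<1$ for all eigenvalues $\lambda$ of the coupling matrix. So $\gamma(t)$ must be comparable to $1/\mu(t)$, and in one of their examples it equals $1/\mu(t)$. But $\mu(t)$ is the length of a gap that is only about to begin. If the gaps model failures of communication, the agents do not know it.

We measure performance by $\kappa\mu^*\Lc$, where $\kappa$ is the condition number of the coupling matrix, $\mu^*$ bounds the graininess, and $\Lc$ is the tolerated Lipschitz constant. The condition $\mathcal M+\mu^*\Lc<1$ in the corollaries of \cite{OSZ}, where $\mathcal M\ge1-\delta$, requires $\kappa\mu^*\Lc<1$.

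Varying gains have long been used when the steps are known. In 1953 Young \cite{Young} accelerated Richardson's iteration with Chebyshev steps. Stable orderings of these steps are studied in \cite{AGZ}, random steps in \cite{AP}, and periodic gains for average consensus in \cite{YCZ}. In 2009 Jackson et al.\ \cite{JDGM} stabilized linear systems on time scales by a Gramian feedback, which uses a part of the time scale lying ahead. In 2011 You and Xie \cite{YX} determined how $\kappa$ limits the consensus of unstable linear agents in discrete time under a constant gain. In 2020 Russo and Wirth \cite{RW} developed contraction theory on time scales and applied it to pinning synchronization. Control with uncertain sampling intervals is surveyed in \cite{Hetel}. For the model of \cite{OSZ}, constant gains, and all criteria that demand contraction at every step, stop at $\kappa\mu^*\Lc=2\kappa/(\kappa+1)$ (Remark \ref{R1}). We know of no earlier result that passes this value when the gaps are unknown, and of no earlier upper bound that accounts for the gain's ignorance of the next gap.

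Here we optimize over all deterministic scalar gains that depend only on the past. Let $w=0.2784\ldots$ be the Lambert value $W(1/e)$, that is, the root of $1+w+\ln w=0$, and put
\[
a=1+w=1.2784\ldots,\qquad b=1+1/w=4.5911\ldots.
\]
On arbitrary time scales with $\mu\le\mu^*$, the optimal $\kappa\mu^*\Lc$ tends to $ab=5.8695\ldots$ as $\kappa\to\infty$. A periodic gain that ignores the time scale reaches this limit (Theorem \ref{T2}). If no gap is shorter than $\mu^*/q$, the optimum is governed by $ab^n$, where $n$ is the least number of jumps of ratio at most $q$ that lead from the largest eigenvalue to the smallest through the spectrum. Theorem \ref{T1} proves this for large $\kappa$ and finite $n$, up to an arbitrarily small change of $b$ and a constant factor in $q$. For a chain of agents the result is a staircase whose steps have ratio $b$ (Example \ref{E2}). For every fixed finite $q$ and large $\kappa$, the improvement over constant gains is at least a power of $\kappa$ (Corollary \ref{C2}).

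Some of the ideas are borrowed. Repairing a long step by a hierarchy of shorter ones is familiar from explicit methods for stiff equations \cite{EJL,GK}. Treating the modes as a vector payoff, and defeating all strategies with one weighted sum, is in the spirit of Blackwell \cite{Blackwell}. Lemma \ref{L2} is a standard small-gain argument. The Lambert function has appeared before, in the Hyers--Ulam stability of equations on a fixed periodic time scale \cite{AO}.

For the calculus on time scales we refer to Bohner and Peterson \cite{BP}.

\section{Mathematical model and causal gains}
There are $N$ agents with joint state $x(t)\in\R^N$, and a leader with a continuous scalar trajectory $x_0$. As in \cite{OSZ}, the error $\varepsilon=x-x_0\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$, satisfies
\begin{equation}\label{eq}
\varepsilon^\Delta(t)=F(t,x(t))-F(t,x_0(t)\mathbf 1)-\gamma(t)B\varepsilon(t),\qquad t\in\T .
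\end{equation}
The matrix $B$ is symmetric and positive definite, for instance the grounded Laplacian of a connected undirected graph, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The function $F$ is continuous and, in the Euclidean norm,
\begin{equation}\label{Lip}
\|F(t,x)-F(t,y)\|\le\Lc\|x-y\|.
\end{equation}

Fix $\mu^*>0$. For $1\le q\le\infty$, let $\mathfrak T_q$ be the class of time scales with $\min\T=0$, $\sup\T=\infty$ and
\[
\mu(t)\in\{0\}\cup[\mu^*/q,\mu^*]\quad\mbox{for all }t\in\T .
\]
In $\mathfrak T_\infty$ the only restriction on the graininess is $\mu\le\mu^*$.

Gains are piecewise rd-continuous: there are points $0=t_0<t_1<\dots\to\infty$ of $\T$ such that $\gamma$ agrees on each $[t_k,t_{k+1})$ with an rd-continuous function. Solutions are continued from one piece to the next. Forward solutions and the variation of constants formula do not need regressivity \cite[Section 2]{RW}. For a scalar function $p$ and $s\le t$ we have
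\begin{equation}\label{exp}
|e_p(t,s)|=\exp\int_s^t\frac{\ln|1+\mu(\tau)p(\tau)|}{\mu(\tau)}\,\Delta\tau .
\end{equation}
Here the integrand means $p(\tau)$ if $\mu(\tau)=0$, and $e_p(t,s)=0$ if $1+\mu p$ vanishes somewhere in $[s,t)$.

\begin{definition}
A causal gain on $\mathfrak T_q$ assigns to each $\T\in\mathfrak T_q$ a gain $\gamma\colon\T\to\R$ in such a way that $\gamma(t)$ depends only on $\T\cap[0,t]$. The assignment may depend on $B$, $\mu^*$ and $q$.
\end{definition}

\begin{definition}
A causal gain tolerates $\Lc$ if there are $c,d>0$ such that
\[
\|\varepsilon(t)\|\le ce^{-dt}\|\varepsilon(0)\|,\qquad t\in\T,
\]
for every $\T\in\mathfrak T_q$, every $F$ satisfying \eqref{Lip}, every leader and every solution of \eqref{eq}. The margin $m_q(B)$ is the supremum of $\kappa\mu^*\Lc$ over all $\Lc$ tolerated by some causal gain on $\mathfrak T_q$.
\end{definition}

The margin is nonincreasing in $q$. It does not change if time or $B$ is rescaled.

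\begin{remark}\label{R1}
For constant gains, the supremum of $\kappa\mu^*\Lc$ is $2\kappa/(\kappa+1)$. No gain that contracts a fixed norm of the error at every step does better.
\end{remark}
\begin{proof}
Take $\T=\mu^*\mathbb N_0$ and $F=\pm\Lc x$. For one of the signs, the matrix of a given step has spectral radius
$\|I-\mu^*\gamma B\|+\mu^*\Lc\ge\frac{\kappa-1}{\kappa+1}+\mu^*\Lc$. This gives the upper bound. Conversely, let $\gamma=2/(\mu^*(\lambda_{\min}+\lambda_{\max}))$. By convexity, $\|I-h\gamma B\|\le1-2h/(\mu^*(\kappa+1))$ for $0\le h\le\mu^*$. So $\|\varepsilon\|$ decays at least at the rate $2/(\mu^*(\kappa+1))-\Lc$.
\end{proof}

\section{Main results}
In the lemmas and in all proofs we normalize
\[
\mu^*=1,\qquad\lambda_{\max}=1,\qquad\lambda_{\min}=1/\kappa<1 .
\]
The constants of the introduction satisfy $wb=a=-\ln w$. The spectrum will enter through the following number.

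\begin{definition}
For $0<Q\le\infty$, let $n(B,Q)$ be the least $n$ for which there are eigenvalues $\lambda_{\max}=\nu_0>\nu_1>\dots>\nu_n=\lambda_{\min}$ of $B$ with $\nu_{j-1}/\nu_j\le Q$ for all $j$. If there is no such chain, put $n(B,Q)=\infty$.
\end{definition}

In particular $n(B,Q)=1$ if $Q\ge\kappa$.

The first lemma bounds the effect of a constant gain on one mode, whatever the gaps are.

\begin{lemma}\label{L1}
Let $\T\in\mathfrak T_q$, $\lambda>0$, $s,t\in\T$, and let $\gamma=\Gamma>0$ on $[s,t)$. Then
\[
|e_{-\gamma\lambda}(t,s)|\le\exp\big(H\lambda\Gamma(t-s)\big)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $H=-1$, if $\lambda\Gamma\le a$;
\item[(ii)] $H=w$, with no restriction;
\item[(iii)] $H=\sqrt{q/(\lambda\Gamma)}$, if $q<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{exp}, it suffices to show $\ln|1-z|\le Hz$ for $z=\mu(\tau)\Gamma\lambda>0$. This is clear for $z\le1$, so let $z>1$. The function $\ln(z-1)+z$ increases and vanishes at $a$, which gives (i). The line $wz$ is tangent to the concave function $\ln(z-1)$ at $b$, which gives (ii). Finally, $\ln(z-1)\le\sqrt z$ and $z\ge\lambda\Gamma/q$, which gives (iii).
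\end{proof}

Next we pass from the separate modes to the nonlinear system.

\begin{lemma}\label{L2}
Suppose that for each eigenvalue $\lambda$ there are $M_\lambda,d_\lambda>0$ such that a causal gain satisfies
\[
|e_{-\gamma\lambda}(t,s)|\le M_\lambda e^{-d_\lambda(t-s)}
\]
for all $\T\in\mathfrak T_q$ and all $s\le t$ in $\T$. If $\Lc M_\lambda(1+1/d_\lambda)<1$ for every $\lambda$, then this gain tolerates $\Lc$.
\end{lemma}
\begin{proof}
Choose $0<d<\min d_\lambda$ so small that
\[
G:=\max_\lambda e^dM_\lambda\Big(1+\frac1{d_\lambda-d}\Big)\quad\mbox{satisfies}\quad\Lc G<1 .
\]
Put $y(t)=e^{dt}\varepsilon(t)$ and $f(t)=e^{dt}(F(t,x(t))-F(t,x_0(t)\mathbf 1))$, so that $\|f\|\le\Lc\|y\|$. Take coordinates in an orthonormal eigenbasis of $B$. For the coordinate $i$ with eigenvalue $\lambda$, and $\alpha=d_\lambda-d$, variation of constants and $\mu\le1$ give
\begin{equation}\label{voc}
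|y_i(t)|\le M_\lambda e^{-\alpha t}|y_i(0)|+e^dM_\lambda\int_0^te^{-\alpha(t-\sigma(s))}|f_i(s)|\,\Delta s .
\end{equation}
The $\Delta$-integral of a function $\phi$ is the Lebesgue integral of $u\mapsto\phi(\max(\T\cap[0,u]))$. Since $\mu\le1$, it follows that
\[
\int_0^te^{-\alpha(t-\sigma(s))}\Delta s\le1+\frac1\alpha,\qquad
\int_{\sigma(s)}^\infty e^{-\alpha(t-\sigma(s))}\Delta t\le1+\frac1\alpha .
\]
By Schur's test, the integral operator in \eqref{voc} has norm at most $G$ on $L^2([0,T),\Delta t)$ for every $T\in\T$. Combining the coordinates, we get
\[
\|y\|_{L^2[0,T)}\le c_1\|y(0)\|+\Lc G\|y\|_{L^2[0,T)},
\]
where $c_1$ does not depend on $T$, $\T$ or $F$. Hence the $L^2$ norms of $y$ and $f$ on $\T$ are at most a constant times $\|y(0)\|$. The Cauchy--Schwarz inequality in \eqref{voc} now gives $\|y(t)\|\le c\|y(0)\|$.
\end{proof}

We now construct a gain with several levels. It keeps one account for each band of eigenvalues. High levels run up a debt in that account, and low levels repay it.

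\begin{lemma}\label{L3}
Let $1<\beta<b$, let $\delta>0$ be sufficiently small in terms of $\beta$ alone, and put $R=\delta^{-6}$. Suppose that $n\ge1$ and that numbers $\Gamma_0\le\Gamma_1\le\dots\le\Gamma_n$, with $\Gamma_0=a$ and $\Gamma_1=R$, satisfy
\begin{gather}
\Gamma_{j+2}\ge R\Gamma_j\quad\mbox{for }0\le j\le n-2,\label{h1}\\
\lambda\Gamma_j>a\ \Rightarrow\ \lambda\Gamma_{j+1}\ge Rq\quad\mbox{for all eigenvalues $\lambda$ and }1\le j<n,\label{h2}\\
\beta^n\Gamma_n\le\delta^2\kappa.\label{h3}
\end{gather}
Then $m_q(B)\ge(1-\delta)a\beta^n$.
\end{lemma}
\begin{proof}
Put $c_1=w/(1-\delta)$ and $c_k=\delta^k/(1-\delta)$ for $k\ge2$. We require $3ae^{10}\delta\le1$ and
\begin{equation}\label{small}
(\beta-1)\sum_{k\ge1}\beta^{k-1}c_k+a\beta\delta^3\le1 .
\end{equation}
This holds for small $\delta$, because the left side tends to $(\beta-1)w<1$. Then $\frac12>c_1>c_2>\cdots$ and $c_k\ge\delta^k$. Also, \eqref{h1} gives $\Gamma_i\ge R^{i/2}=\delta^{-3i}$.

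\smallskip
\emph{Step 1: the gain.} Let $t_0=0$, and let $t_{k+1}$ be the least point of $\T$ with $t_{k+1}\ge t_k+1/\Gamma_n$. We call $[t_k,t_{k+1})$ a stage. Its length is at most $2$. Each stage receives a level $i\in\{0,\dots,n\}$, and $\gamma=\Gamma_i$ on it. Let $A_i(t)$ be $\Gamma_i$ times the time spent at level $i$ before $t$. Put $S_j=A_0+\dots+A_j$ and define the debts
\[
D_j=\sum_{i>j}c_{i-j}A_i-S_j,\qquad0\le j<n .
\]
The level of $[t_k,t_{k+1})$ is the least $j$ with $D_j(t_k)>0$, or $n$ if there is no such $j$. This gain is causal.

\smallskip
\emph{Step 2: the debts are bounded.} We claim that
\begin{equation}\label{debt}
-7\Gamma_j\le D_j(t)\le\Gamma_n\quad\mbox{for all }t\in\T .
\end{equation}
The debt $D_j$ starts at $0$ and grows only during stages of level above $j$. Such a stage begins with $D_j\le0$ and adds at most $2c_1\Gamma_n\le\Gamma_n$. This proves the upper bound.

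Put $E_0=D_0$ and, for $1\le j<n$,
\[
E_j=D_j-D_{j-1}=\sum_{i>j}(c_{i-j}-c_{i-j+1})A_i-(1+c_1)A_j .
\]
Each $E_j$ starts at $0$ and decreases only during stages of level $j$. Such a stage begins with $E_j>0$ and subtracts at most $2(1+c_1)\Gamma_j\le3\Gamma_j$. Hence, by \eqref{h1},
\[
D_j\ge-3(\Gamma_0+\dots+\Gamma_j)\ge-\frac{6\Gamma_j}{1-1/R}\ge-7\Gamma_j .
\]

Now fix an eigenvalue $\lambda$, and let $j$ be the largest index with $\lambda\Gamma_j\le a$. It exists because $\lambda\le1$. For $s\le t$ in $\T$ write $[\phi]=\phi(t)-\phi(s)$. Note that $t-s=\sum_i[A_i]/\Gamma_i$.

\smallskip
\emph{Step 3: the case $j<n$.} If $2\le k\le n-j$, then \eqref{h2} and \eqref{h1} give
\[
\lambda\Gamma_{j+k}/q\ge R^{\lfloor k/2\rfloor}\ge R^{k/3}=\delta^{-2k}.
\]
So the bound of Lemma \ref{L1} holds with $H=-1$ at the levels up to $j$, and with $H=(1-\delta)c_k$ at level $j+k$ for every $k\ge1$. Therefore
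\[
|e_{-\gamma\lambda}(t,s)|\le\exp\big(\lambda(1-\delta)[D_j]-\lambda\delta[S_j]\big).
\]
We have $1/\Gamma_i\le1$ for all $i$, and $1/\Gamma_i\le\delta^{3i}\le c_{i-j}$ for $i>j$. Thus $t-s\le[D_j]+2[S_j]$, and the last exponent is at most $\lambda(1-\delta/2)[D_j]-\lambda\delta(t-s)/2$. By \eqref{debt} and $\lambda\Gamma_j\le a$,
\begin{equation}\label{paid}
|e_{-\gamma\lambda}(t,s)|\le e^{7a}e^{-\lambda\delta(t-s)/2}\quad\mbox{whenever }D_j(t)\le0 .
\end{equation}

For general $t$, consider the last stage of level above $j$ that meets $[s,t)$. It splits $[s,t)$ into three parts, some possibly empty. If there is no such stage, only the third part is present.
\begin{itemize}
\item The part before this stage ends at a point where $D_j\le0$, so \eqref{paid} applies.
\item The part inside this stage has length at most $2$. All gaps of a stage, except possibly the last, are shorter than $1/\Gamma_n$ and give factors in $[0,1]$. So this part contributes at most $\max\{1,\lambda\Gamma_n\}=\lambda\Gamma_n$.
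\item On the remaining part all levels are at most $j$, and the mode decays at least at the rate $\lambda$.
\end{itemize}
Since $7a+\delta<10$, we may take $M_\lambda=e^{10}\lambda\Gamma_n$ and $d_\lambda=\lambda\delta/2$. By \eqref{h3},
\begin{equation}\label{fast}
M_\lambda\Big(1+\frac1{d_\lambda}\Big)\le\frac{3e^{10}\Gamma_n}{\delta}\le\frac{3e^{10}\delta\kappa}{\beta^n}\le\frac{\kappa}{a\beta^n}.
\end{equation}

\emph{Step 4: the case $j=n$.} Consider
\[
Z=S_n-(\beta-1)\sum_{k=0}^{n-1}\beta^{n-k-1}D_k
\]
as a linear combination of $A_0,\dots,A_n$. The coefficient of $A_0$ is $\beta^n=a\beta^n/\Gamma_0$. For $i\ge1$, by \eqref{small}, the coefficient of $A_i$ is
\[
\beta^{n-i}\Big(1-(\beta-1)\sum_{k=1}^i\beta^{k-1}c_k\Big)\ge a\beta^{n-i}\beta\delta^3\ge a\beta^{n-i}(\beta\delta^3)^i\ge\frac{a\beta^n}{\Gamma_i}.
\]
Hence $[Z]\ge a\beta^n(t-s)$. Since $[D_k]\ge-8\Gamma_n$ by \eqref{debt}, we obtain
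\[
[S_n]\ge a\beta^n(t-s)-8\beta^n\Gamma_n .
\]
Lemma \ref{L1}(i) gives $|e_{-\gamma\lambda}(t,s)|\le e^{-\lambda[S_n]}\le e^{-[S_n]/\kappa}$. By \eqref{h3} we may take $M_\lambda=e^{8\delta^2}$ and $d_\lambda=a\beta^n/\kappa\le\delta^2$. Then
\begin{equation}\label{slow}
M_\lambda\Big(1+\frac1{d_\lambda}\Big)\le e^{9\delta^2}\frac{\kappa}{a\beta^n}.
\end{equation}
As $e^{-9\delta^2}\ge1-\delta$, the claim follows from \eqref{fast}, \eqref{slow} and Lemma \ref{L2}.
\end{proof}

The last lemma builds, against any causal gain, a time scale on which the error grows.

\begin{lemma}\label{L4}
Let $q<\infty$, $r>b$ and $n\ge1$. Let $1=\nu_0>\dots>\nu_n=1/\kappa$ be eigenvalues of $B$ with $r\le\nu_{j-1}/\nu_j\le q/2$ for all $j$. Put
\[
\theta=\frac r{r-b},\qquad X=\frac{\theta a(\theta b)^n}{\kappa}.
\]
If $X<1/2$, then $m_q(B)\le\kappa X/(1-X)$.
\end{lemma}
\begin{proof}
A gain that tolerates a constant tolerates all smaller ones. So it suffices to defeat every causal gain when $X/(1-X)<\Lc\le1$. In that case
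\[
\omega:=\frac{\Lc}{1+\Lc}-X>0 .
\]

Put $P_j=(1+\theta/w)^{n-j}/\kappa$ for $0\le j\le n$, $P_{n+1}=0$, and $p_j=(P_j-P_{j+1})/\nu_j>0$. Then
\[
p_n=1,\qquad\sum_{i\ge j}p_i\nu_i=P_j,\qquad wp_j\nu_j\ge\theta P_{j+1},\qquad\theta aP_0\le X .
\]
Define
\[
u(z)=\sum_{j=0}^np_j\ln|1-z\nu_j| .
\]
We claim that
\begin{align}
u(z)&\ge-\theta P_0z&&\mbox{for }0\le z\le b/r,\label{u1}\\
u(z)&\ge0&&\mbox{for }z\le0,\mbox{ for }z\ge b\kappa,\mbox{ and for each }z=b/\nu_j,\label{u2}\\
u(z)&\ge-X&&\mbox{for }a\le z\le b.\label{u3}
\end{align}
We use the inequality $\ln(1-v)\ge-v/(1-v)\ge-\theta v$, valid for $0\le v\le b/r$. It gives \eqref{u1} at once. For $z\le0$ or $z\ge b\kappa$, all terms of $u$ are nonnegative. For $z=b/\nu_j$, the terms with index below $j$ are nonnegative, and $\ln(b-1)=wb$. So
\[
u(b/\nu_j)\ge wbp_j-\theta bP_{j+1}/\nu_j\ge0,
\]
which proves \eqref{u2}. Since $\ln(a-1)=-a$, we have $u(a)\ge-ap_0-\theta aP_1\ge-X$. Moreover $u(b)\ge0$, and $u$ is concave on $[a,b]$ because this interval contains none of the points $1/\nu_j$. This proves \eqref{u3}.

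Take $F(t,x)=\Lc x$. Let $\varepsilon(0)$ be the sum of unit eigenvectors for $\nu_0,\dots,\nu_n$, let $\xi_j$ be the corresponding coordinates of $\varepsilon$, and put $V=\sum p_j\ln|\xi_j|$. A gap of length $h$ with gain $\gamma$ multiplies $\xi_j$ by
\[
(1+h\Lc)(1-z\nu_j),\qquad\mbox{where }z=\frac{h\gamma}{1+h\Lc}.
\]
Since $\sum p_j\ge1$, it increases $V$ by at least
\[
\Phi(h)=\frac{h\Lc}{1+h\Lc}+u(z).
\]
We show that for every $\gamma\in\R$ there is $h\in[1/q,1]$ with $\Phi(h)\ge\omega h$. Note that $u(z)\ge0$ is enough for this. Put $g=\gamma/(1+\Lc)$. If $g>0$, then $z$ increases continuously with $h$, from a value at most $2g/q$ at $h=1/q$ to the value $g$ at $h=1$. There are three cases.
\begin{itemize}
\item[(i)] If $g\le0$, or $a\le g\le b$, or $g\ge b\kappa$, take $h=1$. Then $\Phi(1)\ge\omega$ by \eqref{u2} and \eqref{u3}.
\item[(ii)] If $0<g<a$, take $h=1/q$. Then $z\le2a/q\le b/r$, and \eqref{u1} gives
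\[
\Phi(h)\ge\frac{h(\Lc-\theta P_0\gamma)}{1+h\Lc}\ge\frac{h(\Lc-(1+\Lc)X)}{1+h\Lc}\ge\omega h .
\]
\item[(iii)] If $b/\nu_j\le g<b/\nu_{j+1}$ for some $j<n$, then $2g/q\le b/\nu_j\le g$. Choose $h$ so that $z=b/\nu_j$, and use \eqref{u2}.
\end{itemize}

Now fix a causal gain and let $t_0=0$. Once $t_0,\dots,t_k$ are chosen, $\gamma(t_k)$ is the same for all time scales in $\mathfrak T_q$ that begin with these points. Put $t_{k+1}=t_k+h$, with $h$ chosen as above for $\gamma(t_k)$. The set $\{t_k\colon k\ge0\}$ belongs to $\mathfrak T_q$, and on it $V(t_k)\ge\omega t_k$. Since $V\le(\sum p_j)\ln\|\varepsilon\|$, the error grows exponentially.
\end{proof}

We can now prove the main theorem. Its constant $K$ does not depend on $N$, $B$ or $q$.

\begin{theorem}\label{T1}
For every $\eta\in(0,1)$ there is $K\ge2$ with the following property. If $1\le q\le\infty$, $\kappa\ge K$ and $n(B,Kq)<\infty$, then
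\[
a(b-\eta)^{n(B,Kq)}\le m_q(B)\le a(b+\eta)^{n(B,q/K)} .
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Choose $\beta\in(1,b)$, an integer $\ell\ge4$, and $\delta$ admissible in Lemma \ref{L3}, so that
\[
(1-\delta)\beta^{1-2/\ell}\ge b-\eta .
\]
Put $R=\delta^{-6}$ and take $K\ge(bR^2/\delta^2)^\ell$. In particular $K\ge R^2$.

Let $z_0=1$. While $z_j<\kappa$, let $z_{j+1}$ be the largest reciprocal of an eigenvalue that does not exceed $Kqz_j$. Since $n(B,Kq)<\infty$, this sequence increases strictly and ends with $z_J=\kappa$, where $J\ge n(B,Kq)$. By the maximality of $z_{j+1}$,
\begin{equation}\label{two}
z_{j+2}>Kqz_j\quad\mbox{for }0\le j\le J-2 .
\end{equation}
Put $n=J-2\lfloor J/\ell\rfloor\ge1$. Then $n=1$ only if $J=1$, and $J=1$ whenever $q=\infty$. Define
\[
\Gamma_0=a,\qquad\Gamma_1=R,\qquad\Gamma_j=R^2qz_{j-2}\quad(2\le j\le n).
\]
These numbers increase, and \eqref{h1} follows from their definition and \eqref{two}.

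Condition \eqref{h2} is immediate for $j=1$. If $2\le j<n$ and $\lambda\Gamma_j>a$, then $1/\lambda<Kqz_{j-2}$. Hence $1/\lambda\le z_{j-1}$ and $\lambda\Gamma_{j+1}\ge R^2q$, as required.

If $n\ge2$, then \eqref{two} gives $\kappa\ge(Kq)^{1+\lfloor J/\ell\rfloor}z_{n-2}$, so $\Gamma_n/\kappa\le R^2K^{-J/\ell}$. The last inequality also holds if $n=J=1$, because $\kappa\ge K$. Therefore
\[
\beta^n\Gamma_n/\kappa\le R^2(bK^{-1/\ell})^J\le\delta^2,
\]
which is \eqref{h3}. By Lemma \ref{L3},
\[
m_q(B)\ge(1-\delta)a\beta^{(1-2/\ell)J}\ge a(b-\eta)^J\ge a(b-\eta)^{n(B,Kq)} .
\]

\emph{Upper bound.} Choose $r>b$ so large that, with $\theta=r/(r-b)$ and $X_0=\theta^2ab/r$,
\[
X_0<\tfrac12,\qquad\frac{\theta^2b}{1-X_0}\le b+\eta .
\]
Take $K\ge2r^2$. For any chain as in Lemma \ref{L4} we have $\kappa\ge r^n$, so $X\le X_0$ and
\begin{equation}\label{up}
m_q(B)\le\frac{\theta a(\theta b)^n}{1-X_0}\le a(b+\eta)^n .
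\end{equation}
If $q=\infty$, use $m_\infty(B)\le m_{2\kappa}(B)$ and apply \eqref{up} to the chain $1,1/\kappa$.

Let $q<\infty$. We may assume $n(B,q/K)<\infty$. Take a chain of this length and thin it as follows. Keep its first member, and after each kept member $\nu$ keep the first member that is at most $\nu/r$, as long as there is one. At least two members are kept, since $\kappa\ge r$. Successive kept members have ratios in $[r,rq/K]$, and the last one is smaller than $r/\kappa$. Replace the last one by $1/\kappa$. All ratios now lie in $[r,r^2q/K]\subset[r,q/2]$, and the length has not increased. So \eqref{up} applies.
\end{proof}

On arbitrary time scales the exponent equals $1$. In this case we obtain explicit error terms, and the gain need not observe the time scale at all.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for every $B$ with $\kappa\ge21$ and every $q\in[2\kappa,\infty]$,
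\[
ab-\frac{C}{\sqrt{\ln\kappa}}\le m_q(B)\le\frac{ab\,\kappa}{\kappa-16}.
\]
The lower bound is achieved by restricting to $\T$ one two-valued periodic function on $[0,\infty)$, which depends only on $\mu^*$, $\lambda_{\min}$ and $\lambda_{\max}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{L4} with $q=2\kappa$, $n=1$ and $r=\kappa$. Then
\[
\frac1X=\frac{(\kappa-b)^2}{ab\kappa}\ge\frac{\kappa-2b}{ab}>2,\qquad\frac X{1-X}\le\frac{ab}{\kappa-2b-ab}.
\]
Since $2b+ab<16$, the upper bound follows.

For the lower bound we may assume that $\kappa$ is large. Put
\[
\Gamma=\sqrt{\tfrac12\ln\kappa},\qquad\Theta=\Gamma+1+\Gamma(\Gamma+2)/b .
\]
Let $\gamma$ have period $\Theta$, with $\gamma=\Gamma$ on $[0,\Gamma)$ and $\gamma=a$ on $[\Gamma,\Theta)$. For $\T\in\mathfrak T_\infty$ and real $0\le u<v$, the $\Delta$-measure of $\T\cap[u,v)$ differs from $v-u$ by at most $1$. So in each period the value $\Gamma$ acts for a time between $\Gamma-1$ and $\Gamma+1$, and the value $a$ acts for a time at least $\Gamma(\Gamma+2)/b$. An interval $[s,t)$ contains at least $(t-s)/\Theta-2$ whole periods and meets at most two others.

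Let $\lambda>\Gamma^{-3}$. By Lemma \ref{L1} and $a/b=w$, a whole period contributes to $\ln|e_{-\gamma\lambda}(t,s)|$ at most
\[
\lambda\big(w\Gamma(\Gamma+1)-w\Gamma(\Gamma+2)\big)=-\lambda w\Gamma,
\]
and a partial period contributes at most $\lambda w\Gamma(\Gamma+1)$. Since $2w\Gamma(\Gamma+2)\le\Gamma^2$ for large $\Gamma$, we may take $M_\lambda=e^{\Gamma^2}=\sqrt\kappa$ and $d_\lambda=w/(\Gamma^2\Theta)$. Then $M_\lambda(1+1/d_\lambda)=O(\sqrt\kappa\ln^2\kappa)$.

Let $\lambda\le\Gamma^{-3}$. Now Lemma \ref{L1}(i) applies to both values of the gain. A whole period contributes at most $-\lambda a\Gamma(\Gamma-1)$, and a partial one at most $0$. So we may take $M_\lambda=e^{3/\Gamma}$ and $d_\lambda=a\Gamma(\Gamma-1)/(\Theta\kappa)$. Then
\[
M_\lambda\Big(1+\frac1{d_\lambda}\Big)=\frac{\kappa}{ab}\big(1+O(1/\Gamma)\big).
\]
Lemma \ref{L2} completes the proof.
\end{proof}

Call the spectrum $\rho$-dense if neighbouring eigenvalues have ratios at most $\rho$. For such a spectrum and $\rho<Q<\infty$,
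\begin{equation}\label{count}
\frac{\ln\kappa}{\ln Q}\le n(B,Q)<1+\frac{\ln\kappa}{\ln(Q/\rho)} .
\end{equation}
The left inequality is clear. For the right one, always make the longest permitted jump. Then every jump except the last has ratio greater than $Q/\rho$.

\begin{corollary}\label{C1}
Consider a sequence of pairs $(B,q)$ whose spectra are $\rho$-dense for a fixed $\rho$. Suppose that $\kappa\to\infty$ and $\ln\kappa/\ln q\to s\in(0,\infty)$, where $s$ is not an integer. Then
\[
m_q(B)\to ab^{\lceil s\rceil}.
\]
\end{corollary}
\begin{proof}
Fix $\eta$, and take $K$ from Theorem \ref{T1}. Since $q\to\infty$, \eqref{count} shows that $n(B,Kq)$ and $n(B,q/K)$ are both eventually equal to $\lceil s\rceil$. Apply the theorem and let $\eta\to0$.
\end{proof}

\begin{corollary}\label{C2}
Let $\eta$ and $K$ be as in Theorem \ref{T1}, and let $q<\infty$ and $\kappa\ge K$. For every $B$,
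\[
m_q(B)\ge\kappa^{\ln(b-\eta)/\ln(Kq)} .
\]
If the spectrum is $\rho$-dense and $q>K\rho$, then also
\[
m_q(B)\le a(b+\eta)\,\kappa^{\ln(b+\eta)/\ln(q/(K\rho))}.
\]
\end{corollary}
\begin{proof}
Let $B'$ be the direct sum of $B$ and the diagonal matrix whose entries are the numbers $2^{-i}$, $i\in\mathbb N_0$, lying in $[1/\kappa,1]$. Extending $F$ and $\varepsilon(0)$ by zero shows that $m_q(B)\ge m_q(B')$. The number $n(B',Kq)$ is finite and at least $\ln\kappa/\ln(Kq)$, so Theorem \ref{T1} gives the first bound. The second follows from Theorem \ref{T1} and \eqref{count}.
\end{proof}

Thus, for $\rho$-dense spectra and fixed $q$, the lower and upper limits of $\ln m_q(B)/\ln\kappa$ as $\kappa\to\infty$ are both $(\ln b+o(1))/\ln q$, where $o(1)\to0$ as $q\to\infty$.

\begin{example}\label{E2}
Let the agents form a path, with the leader attached to one end. The eigenvalues of $B$ are
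\[
4\sin^2\frac{(2i-1)\pi}{4N+2},\qquad i=1,\dots,N .
\]
This spectrum is $9$-dense, and $\kappa\sim16N^2/\pi^2$. Remark \ref{R1}, Theorem \ref{T2} and Corollary \ref{C1} give the following limits, as $N\to\infty$, of the optimal value of $N^2\mu^*\Lc$.
\[
\begin{array}{l|l|l}
\mbox{gain}&\mbox{time scales}&\mbox{limit}\\ \hline
\mbox{constant}&\mbox{any }q&\pi^2/8\approx1.23\\
\mbox{periodic or causal}&q=\infty&ab\pi^2/16\approx3.62\\
\mbox{causal}&q=N^\alpha,\ 1<\alpha<2&ab^2\pi^2/16\approx16.62\\
\mbox{causal}&q=N^\alpha,\ 2/3<\alpha<1&ab^3\pi^2/16\approx76.32
\end{array}
\]
\end{example}

The next example shows that the margin is not determined by $\kappa$ and $q$ alone.

\begin{example}
Let $B=\mathrm{diag}(1,q^{-0.6},q^{-1.2},q^{-1.8})$, which describes a weighted star centred at the leader. For fixed $K$ and large $q$ we have $n(B,Kq)=n(B,q/K)=3$. Hence $m_q(B)\to ab^3\approx123.7$ as $q\to\infty$. Add one agent with weight $q^{-0.9}$. The condition number is unchanged, but two jumps now suffice, and the limit falls to $ab^2\approx26.9$.
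\end{example}

\begin{remark}
In Lemma \ref{L4} the agents are identical and linear, and $F$ and $\varepsilon(0)$ are fixed before the time scale is built. So the upper bounds also hold for deterministic scalar gains that know $F$ and observe the whole past of the state. They do not cover random gains on a time scale chosen independently of the randomness.
\end{remark}

\begin{remark}
The sharp constants above are asymptotic, and the proof gives a very large $K$. We have not determined $m_q(B)$ for a given moderate $\kappa$, or the exact power of $\kappa$ for a given finite $q$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AGZ} N. Agarwal, S. Goel, C. Zhang, Acceleration via fractal learning rate schedules, ICML 2021, arXiv:2103.01338.
\bibitem{AP} J. M. Altschuler, P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.
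\bibitem{AO} D. R. Anderson, M. Onitsuka, Hyers--Ulam stability for a continuous time scale with discrete uniform jumps, Int. J. Difference Equ. 15 (2020).
\bibitem{Blackwell} D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), 1--8.
\bibitem{BP} M. Bohner, A. Peterson, Dynamic Equations on Time Scales, Birkh\"auser, Boston, 2001.
\bibitem{EJL} K. Eriksson, C. Johnson, A. Logg, Explicit time-stepping for stiff ODEs, SIAM J. Sci. Comput. 25 (2003), 1142--1157.
\bibitem{GK} C. W. Gear, I. G. Kevrekidis, Telescopic projective methods for parabolic differential equations, J. Comput. Phys. 187 (2003), 95--109.
\bibitem{Hetel} L. Hetel et al., Recent developments on the stability of systems with aperiodic sampling: an overview, Automatica 76 (2017), 309--335.
\bibitem{JDGM} B. J. Jackson, J. M. Davis, I. A. Gravagne, R. J. Marks II, Linear state feedback stabilization on time scales, arXiv:0910.3034.
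\bibitem{OSZ} U. Ostaszewska, E. Schmeidel, M. Zdanowicz, Exponentially stable solution of mathematical model based on graph theory of agents dynamics on time scales, arXiv:1904.00218.
\bibitem{RW} G. Russo, F. Wirth, Matrix measures, stability and contraction theory for dynamical systems on time scales, arXiv:2007.08879.
\bibitem{YCZ} J.-W. Yi, L. Chai, J. Zhang, Average consensus by graph filtering: new approach, explicit convergence rate, and optimal design, IEEE Trans. Automat. Control 65 (2020), 191--206.
\bibitem{YX} K. You, L. Xie, Network topology and communication data rate for consensusability of discrete-time multi-agent systems, IEEE Trans. Automat. Control 56 (2011), 2262--2275.
\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953), 243--255.
\end{thebibliography}

\end{document}
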